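# Age of Changed Information: A Short Proof of the Corrected Structure Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Age of Changed Information (AoCI) measures how long a receiver has gone without new content. For the problem of minimizing the average AoCI plus an update cost, Wang, Lin, Xu, Sun and Chen stated that updating is optimal above an explicit AoCI level, provided that the return probability of the source satisfies a certain inequality. Their proof uses this inequality at every shift of the Age of Information (AoI). We give a short proof, with the same level, under the shifted inequalities and their convention that the value function is the limit of value iteration. A linear change of the value function replaces their three lemmas by one monotonicity property. The shifts cannot simply be omitted: a four-state source refutes the statement as printed, in which both ages are truncated. When the ages are not truncated and all source states have the same return probabilities, we prove the conclusion without any of these inequalities.

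**Index Terms**—Age of changed information, Markov decision processes, monotonicity, structural analysis.

## I. Introduction

Monitoring applications in the Internet of Things need recent information, but each transmission consumes sensor energy. This tradeoff is commonly studied through the Age of Information (AoI) [3], [4]. Because the AoI ignores what an update says, content-aware metrics have also been proposed. They include the Age of Incorrect Information [5] and the Age of Changed Information (AoCI) [1], [2]. The AoCI is reset only when a delivered update differs from the preceding one.

The work closest to this paper is the following.

- Lin *et al.* [2] introduced the AoCI, with unbounded ages. They found the optimal threshold policy for a binary source with equal transition probabilities. For that source the AoI plays no role in the decision.
- Wang *et al.* [1] considered Markov sources with uniform stationary distribution, with both ages truncated. Their main result [1, Theorem 1] gives an AoCI level above which updating is optimal. Its proof rests on three lemmas, which take two inductions and two four-way case analyses. We know of no simpler proof in the literature.
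- Farag and Stefanovic [6] adopted the same objective for digital twins. For a related metric, Luo and Pappas [7] noted that a policy that is optimal after truncating an age need not be optimal for the original problem.

This paper revisits [1, Theorem 1]. Its contributions are as follows.

- We prove the theorem by one induction, under the hypothesis and the convergence convention that the proof in [1] uses. The induction needs no case analysis. A short separate argument handles the case in which the level equals the AoCI limit, which the calculation in [1] does not reach.
- The hypothesis printed in [1] is weaker than the one used there. We show by an example that the printed statement is false, so a correction is unavoidable.
- For unbounded ages and state-independent return probabilities, we prove the conclusion without either hypothesis. Both families of example sources in [1] have such return probabilities.

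The tools are classical. Propagating monotonicity through value iteration is standard [8, Sec. 4.7], [9], and our change of variable is a potential shift as in [10]. For unbounded ages we use the reduction of average cost to a first-passage problem [11], together with a concavity property. Discrete concavity also appears in the analysis of a different two-age model in [12].

Section II describes the model. Section III states the main theorem. Section IV gives the counterexample and the result for unbounded ages, and Section V concludes. All proofs are in the Appendix.

## II. System Overview

### A. System Model

We use the model of [1]. A sensor observes a finite Markov chain $\{X_t\}$ with transition matrix $P$ and uniform stationary distribution. The stationary return probability is $p_r(j)=\Pr(X_{t+j}=X_t)$.

In slot $t$ the sensor idles ($a_t=0$) or sends a fresh sample ($a_t=1$) at cost $C_u$. Transmissions succeed independently with probability $p_s\in(0,1]$, and $p_f=1-p_s$.

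### B. Freshness Metric

The AoI $\delta_t$ returns to one after each delivery. The AoCI $\Delta_t$ returns to one after a delivery with changed content, which we call a *reset*. A delivery made at AoI $j$ is a reset with probability $1-p_r(j)$.

An age that does not return to one grows by one, up to the limit $\hat\Delta\ge2$ for the AoCI and $\hat\delta$ for the AoI. Both limits are finite except in Section IV-B.

### C. Problem Formulation

With a weighting factor $\omega$, put $c=\omega C_u\ge0$ and $C_t=\Delta_t+ca_t$. We seek a stationary deterministic policy that minimizes

$$
\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\mathbb E[C_t]. \tag{1}
$$

## III. Optimal Update Policy Design

### A. MDP Formulation

Problem (1) is a Markov decision process (MDP) whose state $(\Delta,j)$ consists of the AoCI and the AoI. Write $\Delta^+=\min\{\Delta+1,\hat\Delta\}$. In $p_r$ and in the value functions, an AoI argument above $\hat\delta$ is read as $\hat\delta$. Thus $j$ may range over all positive integers.

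Value iteration starts at $V_0=0$ and sets $V_{k+1}=\min_{a\in\{0,1\}}Q_k(\cdot\,;a)$, where

$$
\begin{aligned}
Q_k(\Delta,j;a)={}&\Delta+ca+(1-p_sa)V_k(\Delta^+,j+1)\\
&+p_sa\,\big[V_k(1,1)+p_r(j)W_k(\Delta^+)\big]
\end{aligned}\tag{2}
$$

and $W_k(\Delta)=V_k(\Delta,1)-V_k(1,1)$.

As in [1], the value function $V$ is taken to be the limit of the iterates, which we normalize as $V_k-V_k(1,1)$. Define $Q$ and $W$ from $V$ by the same formulas. Then $V(1,1)=0$ and

$$
\theta+V(\Delta,j)=\min_{a}Q(\Delta,j;a), \tag{3}
$$

where $\theta$ is the optimal average cost. The optimal policy $\pi^*$ chooses a minimizer in (3), and updates in case of a tie.

Convergence is automatic when $p_s<1$. After $m=\max\{\hat\Delta,\hat\delta\}$ slots, the state is $(\hat\Delta,\hat\delta)$ with probability at least $p_f^m$, for every initial state and policy. Hence $m$ iterations form a contraction in the span seminorm [8, Sec. 8.5]. For $p_s=1$, convergence is an assumption that we share with [1].

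### B. Structural Analysis and Optimal Policy

Fix an AoI value $\delta$ and write

$$
r=p_r(\delta),\qquad q=1-r,\qquad \kappa=c/p_s .
$$

The level $\underline\Delta(\delta)$ of [1] is the least integer $\Delta$ satisfying $p_sq\Delta-p_s\delta-c\ge0$, or equivalently

$$
q\Delta\ge\delta+\kappa. \tag{4}
$$

No such integer exists if $q=0$, so we assume $q>0$. The hypothesis on the return probability is

$$
\big(p_r(j)-p_r(j+\delta)\big)\,W_k(\Delta)\le\delta
\quad\text{for all }\Delta,\ k\text{ and }j\ge1. \tag{5}
$$

The statement of [1, Theorem 1] displays only the instance $j=1$. Its proof, however, compares the AoI values $(1,\delta+1)$ by applying the induction hypothesis to $(2,\delta+2)$, which in turn requires $(3,\delta+3)$, and so on [1, Appendix C]. That proof therefore uses (5).

Condition (5) says that $j+p_r(j)W_k(\Delta)$ does not decrease when $j$ is increased by $\delta$. This suggests working with

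$$
U_k(\Delta,j)=V_k(\Delta,j)-\Delta+j. \tag{6}
$$

**Lemma 1.** *For every $k\ge1$, the function $U_k$ is non-decreasing in $\Delta$. If (5) holds, then also $U_k(\Delta,j)\le U_k(\Delta,j+\delta)$ for all $\Delta$ and $j$.*

*Proof:* See Appendix A. ∎

Lemma 1 takes the place of Lemmas 1–3 of [1], and it yields the main theorem.

**Theorem 1.** *Suppose that (5) holds for the given $\delta$. Then, for all $\Delta$ and all $k\ge1$,*

$$
Q_k(\Delta,\delta;0)-Q_k(\Delta,\delta;1)\ \ge\ p_sq(\Delta^+-1)-p_s\delta-c. \tag{7}
$$

*With $V$ the limit of the normalized iterates, $\pi^*(\Delta,\delta)=1$ whenever $\underline\Delta(\delta)\le\Delta\le\hat\Delta$.*

*Proof:* See Appendix B. ∎

Condition (5) holds for every $\delta$ when $p_r$ is non-decreasing. This includes the constant return probability of [1, Sec. IV-A].

Inequality (7) remains useful if $p_s=1$ and the iterates fail to converge. When $\underline\Delta(\delta)<\hat\Delta$, it shows that forbidding idling at the states in Theorem 1 leaves every step from $V_1$ onward unchanged. A finite MDP has a stationary deterministic policy attaining the optimal average cost $\lim_kV_k/k$ [8, Ch. 9]. Applying this fact to the restricted MDP gives an optimal policy that updates at those states.

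## IV. Special Case Study

We now examine what remains true without (5).

### A. Case 1: Zero One-Step Return Probability

If $p_r(1)=0$, the instance $j=1$ of (5) holds for every $\delta$, because $W_k\ge0$. This is the setting of [1, Sec. IV-B]. Consider the source

$$
P=\frac1{20}\begin{bmatrix}0&18&1&1\\18&0&1&1\\1&1&0&18\\1&1&18&0\end{bmatrix}. \tag{8}
$$

Its return probabilities are $p_r(1)=0$, $p_r(2)=0.815$ and $p_r(3)=0.0135$.

**Proposition 1.** *Take the source (8) with $p_s=1/2$, $c=1$, $\hat\delta=3$ and $\hat\Delta\ge23$. Then $\underline\Delta(2)=22$, but idling is strictly better than updating at $(\hat\Delta-1,2)$ and at $(\hat\Delta,2)$. Moreover, no optimal stationary deterministic policy updates at $(\hat\Delta,2)$.*

*Proof:* See Appendix C. ∎

Hence [1, Theorem 1] is false with only its printed hypothesis, even if that hypothesis is imposed for all $\delta$.

### B. Case 2: Unbounded Ages

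Let $\hat\Delta=\hat\delta=\infty$, as in [2]. Suppose that, for every $j$, the diagonal entry $P^j(i,i)$ does not depend on $i$. This holds for (8), and for the equiprobable chains and cyclic random walks of [1]. Since $P^{\delta+j}(i,i)\ge P^\delta(i,i)P^j(i,i)$, we have

$$
p_r(\delta+j)\ge r\,p_r(j)\qquad(j\ge1). \tag{9}
$$

Here we define the value function through reset cycles. Let $\tau=\min\{t\ge1:\Delta_t=1\}$, and set

$$
\theta=\inf\frac{\mathbb E_{(1,1)}\sum_{t<\tau}C_t}{\mathbb E_{(1,1)}\tau},
\qquad
V(s)=\inf\,\mathbb E_s\sum_{t<\tau}(C_t-\theta). \tag{10}
$$

The infima run over history-dependent policies, with $\mathbb E\tau<\infty$ in the first. Let $T\ge1$ be the least expected time to a reset starting from AoI one.

**Lemma 2.** *In this setting, (10) solves (3), $V(1,1)=0$, and the resulting policy $\pi^*$ is optimal for (1). For $\Delta\ge\underline\Delta(\delta)$, put $y=\Delta-\theta$ and $G=V(\Delta+1,\delta+1)-rW(\Delta+1)$. Then*

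$$
G\ge\kappa T-\delta y, \tag{11}
$$

$$
G\ge q\,(y+\kappa+1/p_s)\quad\text{if }y\ge0, \tag{12}
$$

$$
\theta\le c+1/p_s+T. \tag{13}
$$

*Proof:* See Appendix D. ∎

**Theorem 2.** *Suppose that both ages are unbounded and that the return probabilities do not depend on the source state. For every $\delta$ with $p_r(\delta)<1$, we have $\pi^*(\Delta,\delta)=1$ whenever $\Delta\ge\underline\Delta(\delta)$.*

*Proof:* See Appendix E. ∎

In particular, the failure in Proposition 1 is caused by truncation. Theorem 2 does not cover finite limits or state-dependent return probabilities.

## V. Conclusion

Under the hypothesis and convergence convention used in its original proof, the AoCI structure theorem follows from the monotonicity of $V_k-\Delta+j$. The weaker hypothesis printed in [1] is insufficient for the truncated model. For unbounded ages and state-independent return probabilities, the same update level is valid without either hypothesis. We have not determined whether the printed hypothesis suffices for unbounded ages when the return probabilities depend on the source state.

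## Appendix

### A. Proof of Lemma 1

Call a function of $(\Delta,j)$ *monotone* if it does not decrease when $\Delta$ increases or when $j$ is replaced by $j+\delta$. The function $U_1=j$ is monotone. Suppose that $U_k$ is monotone. By (2) and (6),

$$
\begin{aligned}
U_{k+1}(\Delta,j)=\min_a\Big\{ca&+(1-p_sa)\big[U_k(\Delta^+,j+1)+\Delta^+-1\big]\\
&+p_sa\big[V_k(1,1)+j+p_r(j)W_k(\Delta^+)\big]\Big\}.
\end{aligned}
$$

The first bracket is monotone by the induction hypothesis. The second is non-decreasing in $\Delta$, because $W_k(\Delta)=U_k(\Delta,1)-U_k(1,1)+\Delta-1$ is. By (5), it also does not decrease under $j\mapsto j+\delta$.

Non-negative combinations and minima of monotone functions are monotone, so $U_{k+1}$ is monotone. The argument in the variable $\Delta$ does not use (5). ∎

### B. Proof of Theorem 1

Substituting (6) into (2) gives

$$
\begin{aligned}
Q_k(\Delta,\delta;0)-Q_k(\Delta,\delta;1)
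={}&p_s\big[U_k(\Delta^+,\delta+1)-rU_k(\Delta^+,1)-qU_k(1,1)\big]\\
&+p_sq(\Delta^+-1)-p_s\delta-c .
\end{aligned}
$$

By Lemma 1, $U_k(1,1)\le U_k(\Delta^+,1)\le U_k(\Delta^+,\delta+1)$. The bracket is therefore non-negative, which proves (7).

If $\underline\Delta(\delta)<\hat\Delta$ and $\Delta\ge\underline\Delta(\delta)$, then $\Delta^+-1\ge\underline\Delta(\delta)$. The right side of (7) is then non-negative, and letting $k\to\infty$ proves the theorem in this case.

*The endpoint $\underline\Delta(\delta)=\hat\Delta$.* Only the state $(N,\delta)$ with $N=\hat\Delta$ is concerned. The calculation in [1] does not cover it, since it takes the next AoCI to be $\Delta+1$. Put $w=W(N)\ge0$, and suppose that idling is strictly better, that is,

$$
V(N,\delta+1)<\kappa+rw. \tag{14}
$$

Lemma 1 gives $V(N,\delta+1)\ge w-\delta$, so $qw<\delta+\kappa\le qN$. Hence $w<N$, and (14) and (4) give $V(N,\delta+1)<N-\delta$.

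We claim that $\theta\ge N-rw$. This is clear if $\theta\ge N$. Otherwise, let $j$ minimize $V(N,j)$. Idling cannot attain the minimum in (3) at $(N,j)$, so $V(N,j)\ge N-\theta+c+p_fV(N,j)$. Thus $V(N,\delta+1)\ge N-\theta+\kappa$, and (14) proves the claim.

In particular, $\theta\ge qN\ge\delta$. Apply (3) along $\delta$ idle slots from $(1,1)$, and then use Lemma 1 to raise the AoCI to $N$. This gives

$$
V(N,\delta+1)\ge N-\delta-1+\sum_{i=1}^{\delta}(\theta-i)\ge N-\delta+\theta-2. \tag{15}
$$

Therefore $\theta<2$ and $\delta=1$. Idling is now optimal at $(N,1)$, so $w=N-\theta+V(N,2)\ge2N-3$. Since $w<N$, this forces $N=2$.

For $N=2$, the states $(1,1)$ and $(2,1)$ have the same transitions, so $w=1$. Then (15), the claim and (4) give $V(2,2)\ge\theta-1\ge q\ge\kappa+r$, contradicting (14). ∎

### C. Proof of Proposition 1

Inequality (4) reads $0.185\Delta\ge4$, so $\underline\Delta(2)=22$. Write $N=\hat\Delta$. If the sensor always updates, each slot produces a reset with conditional probability at least $0.0925$. Hence $\theta\le1+1/0.0925<12<N$.

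Put $v_j=V(N,j)$ and $A=2(N-\theta+1)>2$. We have $v_4=v_3$, and $v_1\ge0$ by the first part of Lemma 1. Equation (3) becomes

$$
v_j=N-\theta+\min\Big\{v_{j+1},\ 1+\tfrac12\big(v_{j+1}+p_r(j)v_1\big)\Big\}.
$$

Since $\theta<N$, updating attains the minimum at $j=3$. Thus $v_3=A+0.0135\,v_1$.

Suppose that updating also attains the minimum at $j=2$. Then

$$
v_3\ge2+0.815\,v_1, \tag{16}
$$

and $v_2=A+0.41425\,v_1>2$. It follows that updating is optimal at $j=1$, so $v_1=(A+v_2)/2$. This gives $A=0.792875\,v_1$ and $v_3=0.806375\,v_1$, contradicting (16). Idling is therefore strictly better at $(N,2)$. The same holds at $(N-1,2)$, which has the same transitions.

Finally, under any stationary deterministic policy, $(N,3)$ is reachable from every state and lies in the unique recurrent class. An optimal policy updates there, since otherwise its average cost is $N$. As $p_r(3)>0$, the states $(N,1)$ and $(N,2)$ are then recurrent.

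By (3), the average cost of a policy $\pi$ equals $\theta$ plus the stationary mean of $Q(s;\pi(s))-\min_aQ(s;a)$. An optimal policy must therefore idle at $(N,2)$. ∎

### D. Proof of Lemma 2

*The Bellman equation.* Consider the policy that updates exactly when the AoI is at least $\delta$. From any state, it resets within $\delta+1$ slots with probability at least $p_s^2q$. Hence $T$, $\theta$ and $V$ are less than $+\infty$.

Since $\sum_{t<\tau}C_t\ge\tau^2/2$, we have $V\ge-\theta^2/2$, and only policies with $\mathbb E\tau<\infty$ matter in (10). The same bound shows that $\mathbb E\tau$ stays bounded along a minimizing sequence for $\theta$. Thus $V(1,1)=0$. Conditioning on the first slot now gives (3).

Summing (3) along $\pi^*$ and using the lower bound on $V$ shows that $\pi^*$ has average cost at most $\theta$. Conversely, a stationary policy with finite average cost must reach $(1,1)$ almost surely and return to it in finite mean time. Its average cost is at least $\theta$ by the renewal-reward theorem.

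*Proof of (11).* Before the reset, a policy is a rule based on past actions and transmission outcomes. It can be run from any initial AoCI without changing the law of $\tau$ or of the actions. Consequently,

$$
W(1+z)=\inf_\sigma\,(\alpha_\sigma+z\beta_\sigma).
$$

Here $\alpha_\sigma\ge V(1,1)=0$ is the value of the rule $\sigma$ from $(1,1)$, and $\beta_\sigma\ge T$ is its mean reset time. Since $\Delta\ge\delta$ by (4), it follows that

$$
W(\Delta+1)\ge\Delta T,\qquad W(\Delta+1-\delta)\ge(1-\delta/\Delta)\,W(\Delta+1).
$$

Idling for $\delta$ slots gives $W(\Delta+1-\delta)\le\delta y+V(\Delta+1,\delta+1)$. Hence

$$
G\ge(q-\delta/\Delta)W(\Delta+1)-\delta y\ge(q\Delta-\delta)T-\delta y\ge\kappa T-\delta y .
$$

*Proof of (12).* Take any policy of finite value from $(\Delta+1,\delta+1)$. Let $b$ count the slots up to and including the first delivery. The mean number of attempts in these slots is $1/p_s$, so $\mathbb Eb\ge1/p_s$. For $y\ge0$,

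$$
K:=\mathbb E\sum_{t<b}(C_t-\theta)\ge(y+1)/p_s+\kappa\ge y+\kappa+1/p_s .
$$

Running the same rule from $(\Delta+1,1)$ until the first delivery shows that

$$
W(\Delta+1)\le K+\mathbb E\big[p_r(b)W(\Delta+1+b)\big].
$$

By (9) and $W\ge0$, the value of the original policy is therefore at least

$$
K+\mathbb E\big[p_r(\delta+b)W(\Delta+1+b)\big]\ge qK+rW(\Delta+1).
$$

Taking the infimum over policies gives (12).

*Proof of (13).* Let $T(j)$ be the least mean reset time from AoI $j$. Updating until the first delivery shows that $T(j)\le1/p_s+T$.

A countable MDP with finitely many actions and non-negative costs has a stationary policy that minimizes the expected total cost from every state [13]. Thus one policy attains all the $T(j)$. Under that policy, starting from $(1,1)$,

$$
\mathbb E\sum_{t<\tau}\Delta_t=\mathbb E\sum_{t<\tau}(\tau-t)=\mathbb E\sum_{t<\tau}T(\delta_t)\le(1/p_s+T)\,T .
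$$

Its expected update cost per cycle is at most $cT$. Dividing by $\mathbb E\tau=T$ gives (13). ∎

### E. Proof of Theorem 2

Since $Q(\Delta,\delta;0)-Q(\Delta,\delta;1)=p_s(G-\kappa)$, we must show that $G\ge\kappa$. For $y\le0$ this follows from (11) and $T\ge1$. Assume now that $y>0$.

If $qT\le\delta$, then (12), (13) and $\kappa\ge c$ give

$$
G\ge q(\Delta-T)\ge q\Delta-\delta\ge\kappa .
$$

If $qT>\delta$, add $q$ times (11) to $\delta$ times (12). The terms in $y$ cancel, leaving

$$
(q+\delta)G\ge\kappa(qT+\delta q)\ge\kappa(\delta+q).
$$

Thus $G\ge\kappa$ in both cases. ∎
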